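# The Price of Coherence for Counts Kept with Adaptive Windowing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning algorithm can follow time-changing data by giving each of its counts its own adaptive window. Each count is then estimated almost as well as its best window allows, but the estimates need not be the probabilities of any one distribution. We ask how much accuracy is lost by requiring that they be.

We consider $T$ independent examples from a finite domain, at confidence $1-1/T$, and compare the error of each count with the error bound of its own best window. For every fixed family of counts, we determine the best possible ratio up to absolute constants, to first order in the error. It is an explicit condition number of the linear constraints among the counts.

When $T$ is at least polynomial in the size of the tables, we also obtain sharp finite-time bounds. For Naïve Bayes with $k$ values per attribute and $\ell$ classes, the ratio is $\Theta(\sqrt{k\ell})$, regardless of the number of attributes. For the pairwise tables of logarithmically many binary attributes, it is $\Theta((T/\log T)^{1/4})$, which a single window of fixed size already achieves.

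**Keywords:** Data Streams, Distribution Drift, Adaptive Windows, Naïve Bayes, Lower Bounds

## 1 Introduction

Many learning algorithms build their models from a table of counts. When the data changes over time, one has to decide how many past examples each count should include. The simplest policy uses the same window for all of them. The table is then the table of an actual sample, so all its totals agree.

Bifet and Gavaldà [3] proposed another policy. They placed a separate instance of their adaptive windowing algorithm, ADWIN, behind every count of a Naïve Bayes predictor. A stable count can then keep a long window while a changing one uses a short window. In their experiments this worked much better than monitoring the predictor's error and rebuilding it.

The policy has a side effect. Frequencies measured on different windows need not add up to one, and two tables may disagree about a margin they share. A classifier that only compares scores can ignore this. An algorithm that samples from the model, or reports its probabilities to a user, needs numbers that are *coherent*, that is, that come from some distribution.

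In this paper we ask: **can the counts be made coherent without losing the accuracy that separate windows give to each of them?**

One might expect so, since the true probabilities are coherent. The obstacle is that a count whose change is still invisible has to be reported at its old value, because it may not have changed at all. Invisible changes can add up, or be amplified, through the constraints that link the counts. A coherent estimator must charge the total to some other count.

We measure this effect by the worst ratio between the error of a count and the error bound of its best window. Separate windows achieve a constant ratio. For coherent estimators we prove the following bounds, for independent examples and confidence $1-1/T$.

| Counts | Best coherent ratio | Range |
|---|---|---|
| Any fixed family $F$ | $\Theta(\kappa(F))$, defined in (3.1) | first order in the error, $T$ large |
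| Naïve Bayes, $k$ values, $\ell$ classes | $\Theta(\sqrt{k\ell})$ | $T$ at least polynomial in the table size |
| All events on $k$ symbols | $k^{(1/2+o(1))k}$ | $T$ large given $k$ |
| Pairwise tables of $d$ bits | $\Theta((T/\log T)^{1/4})$ | $1+\frac34\log_2T\le d\le \frac12T^{1/6}$ |

The lower bounds apply to all algorithms, with no limit on time or memory. Thus, for Naïve Bayes with few values and classes, coherence costs only a constant factor. For pairwise tables, it removes the whole worst-case advantage of adaptive windows.

## 2 Comparison with Previous Work

Choosing a window by comparing it with shorter ones goes back to Lepski [14]. Komiyama et al. [13] analyze the estimation error of ADWIN. Mazzetto and Upfal [16] compete with the best window for a whole family of functions. Mazzetto [15] does so for discrete distributions in total variation, and Huang and Wang [12] for loss minimization. Variance-sensitive thresholds appear in [3, 10, 15]. Our guarantee for a single count is a variant of these results, and we do not claim it as new.

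The methods in [12, 15, 16] select one window for everything. This gives coherence for free, but their bounds depend on the drift of the whole family, so one fast count spoils the guarantee for all. Our coherent estimator gives each count a bound in terms of its own drift only.

Forecast reconciliation also repairs estimates that violate linear constraints. There, projection does not increase total squared error [9]. For unbiased estimates with known covariance, generalized least squares increases no individual variance [18]. Neither fact applies here, since we protect each count separately and the biases are unknown.

Bickel and Ritov [2] ask when one estimator can be plugged into many functionals, and Han [11] proves a limitation of this kind for symmetric properties. Both concern a fixed distribution. We know of no earlier bounds, upper or lower, for the per-count cost of coherence under drift.

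We borrow two main tools. Our change-of-measure lemma is a version of the constrained risk inequality of Brown and Low [4]; see also [5]. Our condition number is a variance-weighted relative of the circuit imbalance of a subspace, surveyed in [8], and the duality argument follows the theory of elementary vectors [17]. What is new is that this number governs the statistical problem in both directions.

## 3 Maintaining a Coherent Set of Counts

In this section we define the problem, describe an algorithm and state its guarantee, and then reduce its memory.

### 3.1 Setting

The examples $x_1,\dots,x_T$ are independent elements of a finite set $\Omega$. Example $x_t$ has distribution $p_t$. The sequence $(p_t)$ is fixed in advance, arbitrary and unknown.

We are given a nonempty family $F$ of events, none of them empty or equal to $\Omega$. We identify an event $f$ with its indicator and write $p(f)$ for its probability. Throughout we assume $T\ge 8|F|^3$, and put

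$$L=4\ln T,\qquad \epsilon_n=\sqrt{L/n},\qquad R=(T/L)^{1/4},\qquad \sigma(a)=\sqrt{a(1-a)}.$$

Let $D_t(f,n)$ be the largest minus the smallest value of $p_s(f)$ for $t-n<s\le t$. A window of length $n$ estimates $p_t(f)$ within $D_t(f,n)+\epsilon_n$ with high probability. The bound of the best window for $f$ is therefore

$$e_t(f)=\min_{1\le n\le t}\ \big(D_t(f,n)+\epsilon_n\big).$$

A *tracker* is an algorithm, possibly randomized, that outputs numbers $y_t(f)$, $f\in F$, after reading $x_t$. It *has error bound* $\varphi$ if, for every sequence $(p_t)$, with probability at least $1-1/T$,

$$|y_t(f)-p_t(f)|\le\varphi(e_t(f))\qquad\text{for all } t\le T \text{ and } f\in F.$$

It *has ratio* $\rho$ if this holds with $\varphi(e)=\rho e$. It is *coherent* if at each time there is a distribution $q$ with $y_t(f)=q(f)$ for all $f\in F$. We write $\rho_T(F)$ for the infimum of the ratios of coherent trackers.

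A *constraint* is a pair $(c,h)$, with $0\ne c\in\mathbb R^F$, such that $\sum_f c_ff(\omega)\le h$ for all $\omega\in\Omega$. Let $S_c$ be the support of $c$, let $c_{\min}=\min_{f\in S_c}|c_f|$, and let $\Omega_c$ be the set where equality holds.

The constraint is *elementary* if the vectors $(f(\omega))_{f\in S_c}$, $\omega\in\Omega_c$, affinely span a hyperplane of $\mathbb R^{S_c}$. For instance, "the cells of a table add up to at most one" is elementary. Up to scaling there are finitely many elementary constraints. We define

$$\kappa(F)=\max\Big\{1,\ \max_{(c,h)\text{ elementary}}\ \ \max_{p\text{ supported on }\Omega_c}\ \frac{\sum_f|c_f|\,\sigma(p(f))}{c_{\min}}\Big\}.\tag{3.1}$$

The fraction is the total noise in a tight constraint, expressed in units of the count with the smallest coefficient.

A list $\mathcal C$ of constraints is *complete* if the following holds for all $\nu\in\mathbb R^F$ and $r\in\mathbb R_{\ge0}^F$. Whenever

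$$c\cdot\nu-h\le\sum_f|c_f|\,r_f\qquad\text{for all }(c,h)\in\mathcal C,\tag{3.2}$$

some distribution $q$ satisfies $|q(f)-\nu_f|\le r_f$ for all $f$. We define $\kappa^+(\mathcal C)$ as in (3.1), but with $(c,h)$ ranging over $\mathcal C$ and $p$ over all distributions on $\Omega$.

### 3.2 First algorithm

The algorithm is given in Figure 1. It keeps a window of length $N_f$ for each event $f$. Let $\hat\mu_n$ be the frequency of $f$ among the last $n$ examples. A window of length $N$ *passes* if

$$|\hat\mu_n-\hat\mu_N|\le 3\sigma(\hat\mu_n)\,\epsilon_n+4\epsilon_n^2+2\epsilon_N\qquad\text{for all } 1\le n\le N.\tag{3.3}$$

As in ADWIN, every split is examined, and old examples are dropped until all splits pass. The first two terms form a Bernstein-type threshold. The last one tolerates changes too small to matter for a window of this length. Because of it, a short window certifies that $e_t(f)$ is large.

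```
1  N_f ← 0 for every f in F
2  for t = 1, ..., T
3      for every f in F
4          N_f ← N_f + 1
5          while the window of length N_f fails (3.3): N_f ← N_f − 1
6          ν_f ← frequency of f among the last N_f examples
7      output a distribution q minimizing  max_f |q(f) − ν_f| / ε_{N_f}
```

Figure 1: Adaptive windows with coherent output.

THEOREM 3.1. *For every family $F$:*

1. (Separate windows). *The numbers $\nu_f$ form a tracker, not necessarily coherent, with ratio $14$.*
2. (Coherent output). *The algorithm has ratio $27\kappa^+(\mathcal C)$ for every complete list $\mathcal C$.*
3. (Choice of the list). *The elementary constraints form a complete list, for which $\kappa^+\le\min\{2\kappa(F)^2,\ \sqrt{|F|}\,\kappa(F)\}$.*

The proof is in Appendix A. The idea is to examine each constraint on the shortest window among the counts it involves. The frequencies in that window satisfy the constraint exactly, and (3.3) ties every longer window to them. The ratio therefore does not depend on $T$, or on how many different window lengths are in use.

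The difficulty comes entirely from not knowing the drift. If the numbers $e_t(f)$ were known, one could output any distribution within $14e_t(f)$ of every $\nu_f$. By part 1, $p_t$ is such a distribution, so the ratio would be $28$ for every $F$.

### 3.3 Improving time and memory requirements

We can restrict the windows to a geometric grid, as in exponential histograms [7] and ADWIN2 [3]. It is important that all counts share the same grid.

Keep the running counts at time $s$ as long as $t-s\le 2^{j+2}$ for some power $2^j$ dividing $s$. This keeps $O(\log t)$ times, including $s=0$. Let $G_t$ be the set of corresponding positive lengths $t-s$.

For every $n\le t$, the set $G_t$ meets $[n/2,n]$. This is clear for $n=1$. Otherwise choose $j$ with $2^j\le n/2<2^{j+1}$. The interval contains at least $2^j$ integers, so it contains one of the form $t-s$ with $s$ a multiple of $2^j$.

Now let $N_f$ be the largest $N\in G_t$ that satisfies (3.3) for all $n\in G_t$ with $n\le N$. The windows take $O(|F|\log T)$ memory words and $O(|F|\log^2T)$ operations per example. The upper bounds of Theorems 3.1 and 4.1 remain true with $\sqrt2\,e_t(f)$ in place of $e_t(f)$, as shown at the end of Appendix A.

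Line 7 is a linear program over distributions on $\Omega$, and we do not claim that it is cheap in general. For Naïve Bayes we give a fast procedure in Section 5.

## 4 Matching Bounds for Every Family of Counts

Our main result is that $\kappa(F)$ is the price of coherence, up to absolute constants and a term of second order in the error.

THEOREM 4.1. *For every fixed family $F$:*

1. (Upper bound). *There is a constant $B=B(F)$ such that, for every $T\ge8|F|^3$, some coherent tracker has error bound $22\kappa(F)\,e+Be^2$.*
2. (Lower bound). *Let $0\le\rho<\kappa(F)/8$ and $B\ge0$. For all sufficiently large $T$, no coherent tracker has error bound $\rho e+Be^2$.*

The proofs for this section are in Appendix B. All our lower bounds use one abrupt change. The *test sequence* for $(p^{\rm old},p^{\rm new},n)$, where $1\le n<T$, consists of $T-n$ copies of $p^{\rm old}$ followed by $n$ copies of $p^{\rm new}$. The next lemma says that small changes must be ignored.

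LEMMA 4.2. *Let $S\subseteq F$, and suppose that*

$$|p^{\rm new}(f)-p^{\rm old}(f)|\le\tfrac14\,\sigma(p^{\rm old}(f))\,\epsilon_n\qquad\text{for all } f\in S.$$

*Suppose also that for each $f\in S$, on every sequence along which $p_t(f)$ is constant, a tracker satisfies $|y_T(f)-p_T(f)|\le\eta$ with probability at least $1-1/T$. Then on the test sequence, with probability at least $1/2$, it satisfies $|y_T(f)-p^{\rm old}(f)|\le\eta$ for all $f\in S$.*

The change as a whole may be obvious from the data. The lemma only needs each count in $S$, taken alone, to be plausibly constant.

COROLLARY 4.3. *Let $F$ consist of all nonempty proper subsets of a set of $k$ symbols. Then $\kappa(F)=k^{(1/2+o(1))k}$. The same estimate holds for $\rho_T(F)$ when $T$ is sufficiently large in terms of $k$.*

## 5 Example 1: Naïve Bayes Tables

An example has $d$ attributes with $k\ge2$ values each, and a class with $\ell\ge2$ values. The family $F$ is the one used in [3]. It contains the events "the class is $b$" and "attribute $i$ has value $j$ and the class is $b$". Let $K=k\ell$ be the number of cells in the table of one attribute.

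THEOREM 5.1. *If $T\ge\max\{8|F|^3,\ 2K^3L\}$, then*

$$\sqrt K/24\ \le\ \rho_T(F)\ \le\ 39\sqrt K.$$

*Ratio $O(\sqrt K)$ is achieved with $O(|F|\log T)$ memory words and $O(|F|\log^2T)$ operations per example.*

The proofs for all three examples are in Appendix C. Neither bound depends on $d$, although all $d$ tables must agree on the class probabilities. In particular, for binary attributes and two classes, as in the hyperplane experiment of [3], coherence costs an absolute constant.

The lower bound uses only that the cells of one table add up to one. So every way of normalizing a table loses a factor of order $\sqrt K$ on some cell, for some sequence.

## 6 Example 2: Pairwise Tables

Learners that model dependencies, such as the Chow–Liu algorithm [6], need a table for each pair of attributes. Let $\Omega=\{0,1\}^d$, and let $F$ contain the $2d^2$ cells of all tables on one or two attributes.

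THEOREM 6.1. *If $d\ge4$ and $T\ge64d^6$, then*

$$\tfrac1{250}\min\big\{2^{\lfloor (d-1)/3\rfloor},\,R\big\}\ \le\ \rho_T(F)\ \le\ 1+R.$$

*The upper bound is achieved by one window of fixed size $\lceil\sqrt{TL}\,\rceil$. If moreover $d\ge1+\frac34\log_2T$, then $\rho_T(F)\ge R/250$.*

In this last range, no coherent tracker improves on the ratio of a fixed window by more than a constant factor. Separate windows still have ratio $14$.

The proof chains together small gadgets, each of which doubles an invisible change. The pairs that it uses form a graph of treewidth two and maximum degree at most four. So the exponential growth in $d$ already occurs for very sparse models.

## 7 Example 3: Rare Events

Adaptive windows are also used in [3] to track small probabilities with small relative error. For this purpose one should compare with the sharper, variance-sensitive bound

$$e^\sigma_t(f)=\min_{1\le n\le t}\ \big(D_t(f,n)+\sigma(p_t(f))\,\epsilon_n+\epsilon_n^2\big).$$

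For this bound, even three counts cannot be reconciled at a cost independent of $T$.

THEOREM 7.1. *Define ratios with $e_t^\sigma$ in place of $e_t$.*

1. (Separate windows). *For every $F$, separate adaptive windows achieve a ratio bounded by an absolute constant.*
2. (Coherent output). *If $F$ consists of the three values of one ternary attribute, every coherent tracker has ratio at least $R/36$.*

## 8 Conclusions

We have determined what it costs to turn one adaptive window per count into one probability distribution. To first order, the cost is $\kappa(F)$ up to absolute constants. It is small for Naïve Bayes with few values and classes. For pairwise tables it can be as large as the cost of not adapting at all.

These are worst-case statements about individual counts, at confidence $1-1/T$. They do not imply a comparable loss in total error or in classification accuracy, and we report no experiments.

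One gap remains for general families. If the second-order term in Theorem 4.1 is not allowed, we only place $\rho_T(F)$, for large $T$, between constant multiples of $\kappa(F)$ and $\min\{\kappa(F)^2,\sqrt{|F|}\,\kappa(F)\}$.

## A Appendix: Proof of Theorem 3.1

We use two elementary facts. First, since $|a(1-a)-b(1-b)|\le|a-b|$ on $[0,1]$,

$$\sigma(a)\le\sigma(b)+\sqrt{|a-b|}.\tag{A.1}$$

Second, suppose that no $f\in S_c$ is constant on a set $\Omega'\subseteq\Omega$. For each such $f$, take a distribution on $\Omega'$ that gives $f$ probability $1/2$. Mix these with weights $c_f^2/\|c\|_2^2$. By concavity of $\sigma^2$, the mixture $p$ has $\sigma(p(f))\ge|c_f|/(2\|c\|_2)$. Hence

$$\sum_f|c_f|\,\sigma(p(f))\ge\tfrac12\|c\|_2.\tag{A.2}$$

We also note that $\|c\|_1\le\|c\|_2^2/c_{\min}$.

**Part 1.** Fix $f$ and a time interval of length $n$. Let $\hat\mu$ be the observed frequency, $\bar\mu$ its expectation, and $\Delta=|\hat\mu-\bar\mu|$. By concavity, the variances of the $n$ indicators add up to at most $n\sigma(\bar\mu)^2$. By the Hoeffding and Bernstein inequalities, with probability at least $1-4e^{-L}$,

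$$\Delta\le\epsilon_n\qquad\text{and}\qquad \Delta\le\sqrt2\,\sigma(\bar\mu)\epsilon_n+\tfrac23\epsilon_n^2.$$

Apply (A.1) and $\epsilon_n\sqrt{2\Delta}\le\Delta/2+\epsilon_n^2$ to the second bound. We get

$$\Delta\le\min\{\epsilon_n,\ 3\sigma(\hat\mu)\epsilon_n+4\epsilon_n^2\}.\tag{A.3}$$

This holds for all events and intervals except with probability $4|F|T^2e^{-L}\le1/T$. Assume from now on that it does.

Fix $t$ and $f$. Let $n^*$ be the largest $n\le t$ with $D_t(f,n)\le\epsilon_n$, which exists because $D_t(f,1)=0$. If $n\le n^*$, then $\epsilon_n\ge\epsilon_{n^*}$. If $n>n^*$, then

$$D_t(f,n)\ge D_t(f,n^*+1)>\epsilon_{n^*+1}\ge\epsilon_{n^*}/\sqrt2.$$

So $\epsilon_{n^*}\le\sqrt2\,e_t(f)$.

Consider a window that starts with example $t-n^*+1$ and has length $N\le n^*$. The probabilities of $f$ inside it differ by at most $\epsilon_{n^*}\le\epsilon_N$. Apply the second bound in (A.3) to a suffix and the first to the whole window. This shows that the window passes (3.3).

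Hence example $t-n^*+1$ has not been dropped by time $t$. So $N_f\ge n^*$, and

$$\epsilon_{N_f}\le\sqrt2\,e_t(f).\tag{A.4}$$

Write $\epsilon=\epsilon_{n^*}$. By (3.3) with $n=n^*$, by (A.3), and by the definition of $n^*$,

$$|\nu_f-p_t(f)|\le\big(\tfrac32\epsilon+4\epsilon^2+2\epsilon\big)+\epsilon+\epsilon.$$

The left side is also at most $1$. It is therefore at most $9.5\,\epsilon\le14\,e_t(f)$.

**Part 2.** Fix a constraint $(c,h)$. Let $n=\min_{f\in S_c}N_f$, and let $P$ be the empirical distribution of the last $n$ examples. Applying (3.3) with this $n$ to every $f\in S_c$ gives

$$c\cdot\nu-h\le\Big(\sum_fc_fP(f)-h\Big)+3\epsilon_n\sum_f|c_f|\sigma(P(f))+4\|c\|_1\epsilon_n^2+2\sum_f|c_f|\epsilon_{N_f}.\tag{A.5}$$

Let $(c,h)\in\mathcal C$, and write $\kappa^+=\kappa^+(\mathcal C)$. The first term is at most $0$, and the second is at most $3\kappa^+c_{\min}\epsilon_n$. By (A.2) with $\Omega'=\Omega$, we have $\|c\|_2\le2\kappa^+c_{\min}$. So the third term is at most $16(\kappa^+)^2c_{\min}\epsilon_n^2$.

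Some $f\in S_c$ has $N_f=n$, and its coefficient has absolute value at least $c_{\min}$. Therefore (3.2) holds with

$$r_f=(3\kappa^++2)\,\epsilon_{N_f}+16(\kappa^+)^2\epsilon_{N_f}^2.$$

By completeness, some distribution $q$ satisfies, for all $f$,

$$|q(f)-\nu_f|\le\min\{1,r_f\}\le9\kappa^+\epsilon_{N_f}.$$

For the last inequality, distinguish whether $4\kappa^+\epsilon_{N_f}\le1$ or not. The minimizer in line 7 is then also within $9\kappa^+\epsilon_{N_f}$ of every $\nu_f$. By Part 1 and (A.4), its error is at most $(14+9\sqrt2\,\kappa^+)e_t(f)\le27\kappa^+e_t(f)$.

**Part 3.** Suppose that no distribution $q$ satisfies $|q(f)-\nu_f|\le r_f$ for all $f$. Separating this box from the polytope of coherent vectors gives a constraint $(c^0,h^0)$ at which

$$\Phi(c,h)=c\cdot\nu-h-\sum_f|c_f|r_f$$

is positive. Fix a closed orthant containing $c^0$. Consider the pairs $(c,h)$ with $c$ in this orthant and $\sum_fc_ff(\omega)\le h$ for all $\omega$. They form a pointed polyhedral cone, on which $\Phi$ is linear. So $\Phi$ is positive on some extreme ray $(c,h)$. Here $c\ne0$, because $c=0$ forces $h\ge0$.

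On an extreme ray, the tight defining inequalities have a one-dimensional solution space. So the pairs $(c',h')$ with $c'$ supported in $S_c$ and $\sum_fc'_ff=h'$ on $\Omega_c$ are exactly the multiples of $(c,h)$. This says that $(c,h)$ is elementary. It violates (3.2), which proves completeness.

An elementary constraint with $|S_c|=1$ contributes at most $1/2$ to $\kappa^+$. If $|S_c|\ge2$, its hyperplane is not orthogonal to a coordinate axis, so no $f\in S_c$ is constant on $\Omega_c$. Then (A.2) gives $\|c\|_2\le2\kappa(F)c_{\min}$. Its contribution to $\kappa^+$ is at most

$$\frac{\|c\|_1}{2c_{\min}}\le\min\Big\{\frac{\|c\|_2^2}{2c_{\min}^2},\ \frac{\sqrt{|F|}\,\|c\|_2}{2c_{\min}}\Big\}\le\min\{2\kappa(F)^2,\ \sqrt{|F|}\,\kappa(F)\}.\qquad\square$$

**The grid version.** In Part 1, choose $n'\in G_t\cap[n^*/2,n^*]$. The window of length $n'$ passes, so $N_f\ge n'$. The rest of the argument applies with $n'$ in place of $n^*$, and $\epsilon_{n'}\le\sqrt2\,\epsilon_{n^*}$. Inequality (A.5) uses (3.3) only at one of the lengths $N_f$, which belongs to $G_t$.

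## B Appendix: Proofs for Section 4

**Proof of Lemma 4.2.** Fix $f\in S$, and put $a=p^{\rm new}(f)$ and $b=p^{\rm old}(f)$. We show that the event $|y_T(f)-b|>\eta$ has probability at most $T^{-3/8}$ on the test sequence. If $a=b$, this follows from the hypothesis. Otherwise $0<b<1$.

Let $p^f$ give $f$ probability $b$, and have the same conditional distributions as $p^{\rm new}$ on $f$ and on its complement. An undefined conditional distribution is chosen arbitrarily. Then

$$\sum_{\omega:\,p^f(\omega)>0}\frac{p^{\rm new}(\omega)^2}{p^f(\omega)}=1+\frac{(a-b)^2}{b(1-b)}\le1+\frac L{16n}.$$

Replace $p^{\rm new}$ by $p^f$ in the test sequence. Along the modified sequence the probability of $f$ is constant, so our event has probability at most $1/T$. Under the modified sequence, the likelihood ratio of the test sequence has second moment at most $e^{L/16}=T^{1/4}$. By Cauchy–Schwarz, the event has probability at most $(T^{1/4}/T)^{1/2}=T^{-3/8}$ on the test sequence.

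The union bound finishes the proof, since $|F|\,T^{-3/8}\le1/2$. $\square$

We use the lemma as follows. Let a coherent tracker have a nondecreasing error bound $\varphi$. A count with constant probability has $e_T(f)=\epsilon_T$, and on the test sequence every count has $e_T(f)\le\epsilon_n$. The conclusion of the lemma and the tracker's own guarantee hold together with positive probability. So there is a distribution $q$ with

$$|q(f)-p^{\rm old}(f)|\le\varphi(\epsilon_T)\ \ (f\in S),\qquad |q(f)-p^{\rm new}(f)|\le\varphi(\epsilon_n)\ \ (f\in F).\tag{B.1}$$

**Proof of Theorem 4.1, Part 1.** Write $\kappa=\kappa(F)$. Let $(c,h)$ be elementary, and return to (A.5). Let $\gamma>0$ be the smallest slack of the constraint outside $\Omega_c$, with $\gamma=1$ if $\Omega_c=\Omega$. Let $\pi=1-P(\Omega_c)$. Let $P_0$ be $P$ conditioned on $\Omega_c$, or any distribution on $\Omega_c$ if $\pi=1$.

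The first term of (A.5) is at most $-\gamma\pi$. By (A.1), $\sigma(P(f))\le\sigma(P_0(f))+\sqrt\pi$. So the first two terms add up to at most

$$3\kappa c_{\min}\epsilon_n+3\|c\|_1\epsilon_n\sqrt\pi-\gamma\pi\ \le\ 3\kappa c_{\min}\epsilon_n+\frac{9\|c\|_1^2}{4\gamma}\,\epsilon_n^2.$$

Scale the finitely many elementary constraints so that $c_{\min}=1$. Let $B_0$ be the largest value of $9\|c\|_1^2/(4\gamma)+4\|c\|_1$ among them. Then (3.2) holds for all of them with

$$r_f=5\kappa\,\epsilon_{N_f}+B_0\,\epsilon_{N_f}^2.$$

Replace line 7 by the choice of any distribution within $r_f$ of every $\nu_f$. One exists by completeness. By Theorem 3.1(1) and (A.4), its error is at most

$$(14+5\sqrt2\,\kappa)e+2B_0e^2\le22\kappa e+2B_0e^2,\qquad e=e_t(f).$$

**Part 2.** Suppose that coherent trackers with error bound $\varphi(e)=\rho e+Be^2$ exist for arbitrarily large $T$. Take $n=\lceil\sqrt T\,\rceil$, so that $\epsilon_n\to0$ and $\epsilon_T/\epsilon_n\to0$.

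First take any $f\in F$, with $S=\{f\}$, $p^{\rm old}(f)=1/2$ and $p^{\rm new}(f)=1/2+\epsilon_n/8$. By (B.1), $\epsilon_n/8\le\varphi(\epsilon_T)+\varphi(\epsilon_n)$. Hence $\rho\ge1/8$.

Next let $(c,h)$ be elementary. We may assume $|S_c|\ge2$, since otherwise it contributes $0$ to (3.1). Choose $f_0$ with $|c_{f_0}|=c_{\min}$, and put $S=S_c\setminus\{f_0\}$. Let $p^{\rm old}$ have support exactly $\Omega_c$, and write

$$\sigma_f=\sigma(p^{\rm old}(f)),\qquad A=\sum_{f\in S}|c_f|\sigma_f.$$

On $\Omega_c$ we have $c_{f_0}f_0=h-\sum_{f\in S}c_ff$. The triangle inequality for standard deviations gives $|c_{f_0}|\sigma_{f_0}\le A$.

Since the constraint is elementary, every vector of $\mathbb R^{S_c}$ orthogonal to $c$ has the form $(w(f))_{f\in S_c}$, for a signed measure $w$ on $\Omega_c$ of total mass $0$. Choose $w$ with

$$w(f)=-\operatorname{sign}(c_f)\,\sigma_f/4\quad(f\in S),\qquad c_{f_0}w(f_0)=A/4.$$

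For large $T$, $p^{\rm new}=p^{\rm old}+\epsilon_nw$ is a distribution, and Lemma 4.2 applies. The distribution $q$ in (B.1) obeys the constraint, and $p^{\rm old}$ obeys it with equality. Therefore

$$0\ \ge\ \sum_fc_f\big(q(f)-p^{\rm old}(f)\big)\ \ge\ \frac{A\epsilon_n}4-c_{\min}\varphi(\epsilon_n)-\|c\|_1\varphi(\epsilon_T).$$

Divide by $\epsilon_n$ and let $T\to\infty$. We obtain

$$\rho\ge\frac A{4c_{\min}}\ge\frac{\sum_f|c_f|\sigma_f}{8c_{\min}}.$$

Distributions with full support are dense among the distributions on $\Omega_c$. Hence $\rho\ge\kappa(F)/8$. $\square$

**Proof of Corollary 4.3.** Alon and Vu [1] proved that the largest absolute value of an entry of the inverse of an invertible $n\times n$ matrix of zeros and ones is $n^{(1/2+o(1))n}$. Take an extremal matrix with $n=k-1$, and view its rows as events contained in the first $k-1$ symbols. These events and the constant function are linearly independent, because all the events vanish at the last symbol.

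The row of the inverse that contains the largest entry writes a singleton as a linear combination of these events. Up to scaling, this is the only affine relation among the events involved, so it gives an elementary constraint with $\Omega_c=\Omega$. It has $c_{\min}\le1$ and $\|c\|_2\ge k^{(1/2+o(1))k}$. Now (A.2) gives the lower bound on $\kappa(F)$.

Conversely, an elementary constraint is determined by $|S_c|$ affinely independent points, so $|S_c|\le k$. By Cramer's rule, it can be scaled so that its coefficients are, up to sign, determinants of $0/1$ matrices of order $|S_c|$. These are integers of absolute value at most $k^{k/2}$, by Hadamard's inequality. So $\kappa(F)\le k^{k/2+1}$.

The statement about $\rho_T(F)$ follows from Theorems 3.1 and 4.1(2), since $\sqrt{|F|}\le2^{k/2}$. $\square$

## C Appendix: Proofs for the Examples

**Proof of Theorem 5.1.** *Upper bound.* A *group* of class $b$ consists either of the single event "the class is $b$", or of the $k$ cells of one attribute within that class. Let $\mathcal C$ contain the following constraints, omitting those with $c=0$:

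- $f\ge0$ for every $f\in F$;
- $\sum_{f\in J}f\le\sum_{f\in G'}f$, where $G\ne G'$ are groups of the same class and $J\subseteq G$;
- $\sum_b\sum_{f\in J_b}f\le1$ and $\sum_b\sum_{f\in G_b}f\ge1$, where $G_b$ is a group of class $b$ and $J_b\subseteq G_b$.

Suppose that (3.2) holds. Put $l_f=\max\{0,\nu_f-r_f\}$ and $u_f=\nu_f+r_f$. Let $l(G)$ and $u(G)$ be their sums over a group. Let $l_b$ be the largest $l(G)$, and $u_b$ the smallest $u(G)$, over the groups of class $b$. The three kinds of constraints give, respectively,

$$l_f\le u_f,\qquad l_b\le u_b,\qquad \sum_bl_b\le1\le\sum_bu_b.$$

So we can choose class probabilities in $[l_b,u_b]$ that add up to one. Within each group, we can then split the class probability into numbers in $[l_f,u_f]$. Making the attributes independent given the class yields a distribution with these values. Thus $\mathcal C$ is complete.

Every constraint in $\mathcal C$ has coefficients $\pm1$ on at most $K$ events, and each example belongs to at most two of them. By Cauchy–Schwarz,

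$$\sum_{f\in S_c}\sigma(p(f))\le\sum_{f\in S_c}\sqrt{p(f)}\le\sqrt{2K}.$$

Theorem 3.1 gives ratio $27\sqrt{2K}\le39\sqrt K$.

The construction above decides feasibility and finds the tables in $O(|F|)$ operations. Run it with $r_f=\alpha\epsilon_{N_f}$ for $\alpha=1,2,4,\dots$ until it succeeds. By Part 2 of Appendix A, it succeeds with $\alpha\le18\sqrt{2K}$. Together with Section 3.3, this gives the time and memory bounds.

*Lower bound.* Take $n=\lceil KL\rceil$. Then $T\ge K^2n$, so $K\epsilon_T\le\epsilon_n$. Let $p^{\rm old}$ give probability $1/K$ to each cell of the first table. Let $S$ contain all of these cells except one, $f_0$. Obtain $p^{\rm new}$ by moving mass

$$\theta=\sigma(1/K)\,\epsilon_n/4\le1/(4K)$$

from each cell of $S$ to $f_0$.

For a tracker with ratio $\rho$, (B.1) gives $q(f)\ge1/K-\rho\epsilon_T$ on $S$, and $q(f_0)\ge1/K+(K-1)\theta-\rho\epsilon_n$. These probabilities add up to one, so $(K-1)\theta\le2\rho\epsilon_n$. Hence

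$$\rho\ge\tfrac18(K-1)\,\sigma(1/K)=\tfrac18\sqrt K\,(1-1/K)^{3/2}\ge\sqrt K/24.\qquad\square$$

**Proof of Theorem 6.1.** *Upper bound.* Let $n_0=\lceil\sqrt{TL}\,\rceil$, and output the empirical distribution of the last $\min\{t,n_0\}$ examples. Let $n$ attain the minimum defining $e=e_t(f)$.

If $n<n_0$, then $e\ge\epsilon_n\ge1/R$, and the error is at most $1\le Re$. If $n\ge n_0$, then by (A.3) the error is at most $D_t(f,n)+\epsilon_{n_0}\le e+1/R$. This is at most $(1+R)e$, because $e\ge\epsilon_T=1/R^2$.

*Lower bound.* Put

$$m=\min\{\lfloor(d-1)/3\rfloor,\ \lfloor\log_2R\rfloor\},\qquad n=\lceil4^mL\rceil,\qquad\theta=\epsilon_n/10.$$

The hypotheses give $R>2$, so $m\ge1$ and $n\le2T/R^2<T$. Moreover, $2^m\theta\le1/10$ and $2^m\epsilon_T\le\sqrt2\,\epsilon_n$.

We use $3m+1$ attributes, called $z_0,\dots,z_m$ and $u_i,v_i$ for $0\le i<m$. The others are constant. Let $\theta_i=2^i\theta$, and give $(z_i,u_i,v_i)$ the following distribution.

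| | $(u_i,v_i)=(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|
| $z_i=0$ | $1/8$ | $1/8$ | $1/4-\theta_i$ |
| $z_i=1$ | $1/8+\theta_i$ | $1/8+\theta_i$ | $1/4-\theta_i$ |

Set $z_{i+1}=u_i+v_i$. Then $z_i$ has mean $1/2+\theta_i$, and $z_{i+1}$ has mean $1/2+\theta_{i+1}$. So consecutive tables are compatible, and they define a Markov chain. Let $p^{\rm old}$ be its distribution, and let $p^{\rm new}$ be the same construction with $\theta=0$.

For all bits $z,u,v,z'$, writing $\bar z=1-z$, we have

$$z'-2z\ \ge\ u\bar z-z\bar u+v\bar z-z\bar v-uv-u\bar z'-v\bar z'.\tag{C.1}$$

Indeed, it simplifies to $z'\ge(u+v)z'-uv$, which holds for both values of $z'$.

Take $(z,u,v,z')=(z_i,u_i,v_i,z_{i+1})$. The seven products on the right are cells of pairwise tables. Their probabilities are

$$\tfrac18,\ \tfrac38,\ \tfrac18,\ \tfrac38,\ 0,\ 0,\ 0$$

under both $p^{\rm old}$ and $p^{\rm new}$. Let $S$ contain these cells for all $i$, together with the event $z_0=1$. The probability of this last event changes by $\theta\le\sigma(1/2+\theta)\epsilon_n/4$, so Lemma 4.2 applies.

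Let $q$ be given by (B.1) for a tracker with ratio $\rho$. Put $\eta=\rho\epsilon_T$ and $b_i=q(z_i=1)-1/2$. Then $b_0\ge\theta-\eta$ and $b_m\le\rho\epsilon_n$. Taking expectations under $q$ in (C.1) gives $b_{i+1}\ge2b_i-7\eta$, that is, $b_{i+1}-7\eta\ge2(b_i-7\eta)$. Therefore

$$\rho\epsilon_n\ \ge\ b_m\ \ge\ 2^m(\theta-8\eta)\ \ge\ \frac{2^m\epsilon_n}{10}-8\sqrt2\,\rho\epsilon_n.$$

So $\rho\ge2^m/124$. The first claim follows from $2^{\lfloor\log_2R\rfloor}\ge R/2$. If $d\ge1+\frac34\log_2T$, then $m=\lfloor\log_2R\rfloor$, which gives the second. $\square$

**Proof of Theorem 7.1, Part 1.** Let $g(a)=\arcsin\sqrt a$. For $a,b\in[0,1]$, put $\tau=|g(a)-g(b)|$ and $s=\sin(g(a)+g(b))$. Then

$$|a-b|=s\sin\tau,\qquad s\ge\sin\tau\ge2\tau/\pi,\qquad |s-2\sigma(b)|\le\tau.$$

It follows that, with absolute constants,

$$|a-b|=\Theta\big(\sigma(b)\,\tau+\tau^2\big).\tag{C.2}$$

By (A.3) and (C.2), every interval of length $n$ satisfies $|g(\hat\mu)-g(\bar\mu)|\le C_0\epsilon_n$, for an absolute constant $C_0$. Run the windows of Figure 1 with (3.3) replaced by

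$$|g(\hat\mu_n)-g(\hat\mu_N)|\le(2C_0+1)\epsilon_n\qquad\text{for all }1\le n\le N.$$

Let $n^*$ be the largest $n\le t$ such that $g(p_s(f))$ varies by at most $\epsilon_n$ over the last $n$ steps. Since $g$ is monotone, every window that starts with example $t-n^*+1$ and ends by time $t$ passes. So $N_f\ge n^*$, and the test at $n=n^*$ gives

$$|g(\nu_f)-g(p_t(f))|\le(3C_0+2)\epsilon_{n^*}.$$

By (C.2), the error is $O(E)$, where $E=\sigma(p_t(f))\epsilon_{n^*}+\epsilon_{n^*}^2$.

It remains to see that $E=O(e_t^\sigma(f))$. For $n\le n^*$, the expression defining $e_t^\sigma(f)$ is at least $E$. For $n>n^*$, one of the last $n$ values of $g(p_s(f))$ differs from $g(p_t(f))$ by more than $\epsilon_{n^*+1}/2$. Then $D_t(f,n)$ is at least a constant multiple of $E$, by (C.2).

**Part 2.** Here $T\ge216$, so $R^2>2$. Take $n=\lceil R^2L\rceil<T$, so that $1/(\sqrt2R)\le\epsilon_n\le1/R$. With $\theta=\epsilon_n/10$, let

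$$p^{\rm old}=\big(2\theta,\ \tfrac12-\theta,\ \tfrac12-\theta\big),\qquad p^{\rm new}=\big(0,\ \tfrac12,\ \tfrac12\big).$$

A count with constant probability has $e_T^\sigma\le2\epsilon_T=2/R^2$. So, for a tracker with ratio $\rho$, Lemma 4.2 applies to the last two values with $\eta=2\rho/R^2$. On the test sequence, the first value has $e_T^\sigma\le\epsilon_n^2\le1/R^2$.

With positive probability, the three outputs therefore add up to at most $1-2\theta+5\rho/R^2$. Coherence forces

$$\rho\ge\frac{2\theta R^2}5\ge\frac R{25\sqrt2}\ge\frac R{36}.\qquad\square$$
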